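# A SHORT PROOF OF THE POWER LAW FOR THE SENSITIVITY OF BATCH-NORMALIZED RESNETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At initialization, the normalized sensitivity of a batch-normalized resnet lies between two powers of the depth, provided that its residual branches have controlled variance and gain. We give a short proof of this theorem. The variances of signal and sensitivity each factor exactly into a Pythagorean part and a fluctuation. One lemma and Markov's inequality control the fluctuations at all depths, and a telescoping sum does the rest. The proof has explicit error terms and gives sharper exponents than the original one. We also show that the accompanying bound on individual increments needs a condition that its original statement omits.

## 1 INTRODUCTION

Skip connections change how a batch-normalized network responds to input noise: growth that is exponential in the depth becomes polynomial. The paper *Statistical Characterization of Deep Neural Networks and their Sensitivity* (Anonymous, n.d.), which we call *the source*, culminates in a theorem to this effect for convolutional networks of finite width. This result, its Theorem 4, is our subject. A variant appears as Theorem 4 of Labatie (2019). Our comparisons refer to the source.

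Polynomial growth in resnets was derived earlier under mean-field or similar simplifying assumptions (Balduzzi et al., 2017; Taki, 2017; Yang & Schoenholz, 2017). Philipp et al. (2017) attributed the slowdown to the dilution of each branch in the skip path, and De & Smith (2020) connected the same effect with trainability. For branches scaled by a small fixed factor instead of being normalized, Zhang et al. (2019) and Marion et al. (2025) control norms through their successive ratios and martingale arguments. These two works are the closest to ours in method. The proof in the source is additive. It bounds a dot product by diagonalization and regression, sums the cross terms of all pairs of branches, expands the logarithm of each increment, and estimates two more sums of cross terms with random denominators.

Here we keep the cross terms in a product, which treats signal and sensitivity identically and removes all of these sums. The probabilistic part then uses none of the hypotheses of the theorem, and the part that uses them is deterministic. The factorization is the classical multiplicative form of Doob's decomposition, and negative powers of a norm are a classical way to keep a random walk away from the origin (see Lamperti, 1960). From the source we take the use of rotational symmetry and the form of its dot-product bound, which we reprove in a few lines.

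## 2 PROPAGATION

We use the setting of the source. All tensors have $N$ channels and the same finite set of spatial positions, and convolutions have periodic boundary conditions.

**Signal and sensitivity.** The input signal $\mathbf y^0$ is a random tensor. The input sensitivity $\mathbf t^0$ is an independent centered white noise of unit variance. Residual unit $l\ge1$ starts from $(\mathbf y^{l,0},\mathbf t^{l,0})=(\mathbf y^{l-1},\mathbf t^{l-1})$ and computes, for $1\le h\le H$,

$$\mathbf y^{l,h}=\boldsymbol\omega^{l,h}*\phi\big(BN(\mathbf y^{l,h-1})\big),$$

$$\mathbf t^{l,h}=\boldsymbol\omega^{l,h}*\Big(\mathbf t^{l,h-1}\odot BN'(\mathbf y^{l,h-1})\odot\phi'\big(BN(\mathbf y^{l,h-1})\big)\Big).$$

Here $\phi$ is the ReLU, $BN$ standardizes each channel, and $BN'$ is the inverse standard deviation of the channel. Biases vanish at initialization and are omitted. The unit returns

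$$(\mathbf y^l,\mathbf t^l)=(\mathbf y^{l-1},\mathbf t^{l-1})+(\mathbf y^{l,H},\mathbf t^{l,H}).$$

The input counts as branch zero: $\mathbf y^{0,H}\equiv\mathbf y^0$.

**Scope.** We assume that second moments are finite and that the variances by which we divide are almost surely positive. This is needed for batch normalization and for the quantities below to be defined.

## 3 INPUT DATA RANDOMNESS

### 3.1 MOMENTS

Fix the weights. Let $\mathbb E_{\rm data}$ average over $\mathbf y^0$, $\mathbf t^0$ and a uniform spatial position $\boldsymbol\alpha$. A tensor $\mathbf v$ gives a centered random vector $\hat{\mathbf v}=\mathbf v_{\boldsymbol\alpha,:}-\mathbb E_{\rm data}[\mathbf v_{\boldsymbol\alpha,:}]$ in $\mathbb R^N$, with covariance matrix $\boldsymbol C[\hat{\mathbf v}]$. The *variance* and *effective rank* of $\mathbf v$ are

$$\mu_2(\mathbf v)=\frac1N\operatorname{Tr}\boldsymbol C[\hat{\mathbf v}],\qquad r_{\rm eff}(\mathbf v)=\frac{\operatorname{Tr}\boldsymbol C[\hat{\mathbf v}]}{\lambda_{\max}(\boldsymbol C[\hat{\mathbf v}])}\in[1,N].$$

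### 3.2 NORMALIZED SENSITIVITY

The *normalized sensitivity*, its increment across a unit, and its increment across a layer of a branch are

$$\zeta^l=\left(\frac{\mu_2(\mathbf t^l)\,\mu_2(\mathbf y^0)}{\mu_2(\mathbf y^l)}\right)^{1/2},\qquad \delta\zeta^l=\frac{\zeta^l}{\zeta^{l-1}},\qquad \delta\zeta^{l,h}=\left(\frac{\mu_2(\mathbf t^{l,h})/\mu_2(\mathbf y^{l,h})}{\mu_2(\mathbf t^{l,h-1})/\mu_2(\mathbf y^{l,h-1})}\right)^{1/2}.$$

We call $g_l=\prod_{h=1}^H(\delta\zeta^{l,h})^2$ the *gain* of branch $l$.

## 4 MODEL PARAMETERS RANDOMNESS

The weights are independent centered Gaussians of variance $2/\text{fan-in}$ (He et al., 2015). All quantities of section 3 become random variables, and $\mathbb P$, $\mathbb E$ refer to this randomness.

**Evolution with depth.** Set

$$m_l=\mu_2(\mathbf y^{l,H}),\qquad S_l=\sum_{k=0}^l m_k,\qquad q_l=\frac{m_l}{\mu_2(\mathbf y^{l-1})},\qquad q_l'=\frac{\mu_2(\mathbf t^{l,H})}{\mu_2(\mathbf t^{l-1})}.$$

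The product defining the gain telescopes, so $q_l'=g_lq_l$. If the branch were orthogonal to the skip path, unit $l$ would multiply the two variances by $1+q_l$ and $1+q_l'$. Define the deviations $\xi_l,\xi_l'$ from this rule by

$$\frac{\mu_2(\mathbf y^l)}{\mu_2(\mathbf y^{l-1})}=(1+q_l)(1+\xi_l),\qquad \frac{\mu_2(\mathbf t^l)}{\mu_2(\mathbf t^{l-1})}=(1+q_l')(1+\xi_l').\tag{1}$$

Let $P_l=\prod_{k=1}^l(1+q_k)$ and $M_l=\prod_{k=1}^l(1+\xi_k)$, with $P_0=M_0=1$, and define $P_l',M_l'$ likewise. Since $\mu_2(\mathbf t^0)=1$,

$$\mu_2(\mathbf y^l)=m_0P_lM_l,\qquad (\zeta^l)^2=\frac{P_l'M_l'}{P_lM_l}.\tag{2}$$

**Discussion.** We will show that $\mathbb E[M_l^{\pm p}/P_l]\le1$ for an exponent $p$ of order $\sqrt N$, at every depth. The fluctuation $M_l$ is therefore negligible on the logarithmic scale, and so is $M_l'$. It remains to compare $\prod_k(1+g_kq_k)$ with $\prod_k(1+q_k)$.

**Further notation.** Fix $0<\mu_{2,\min}\le\mu_{2,\max}$, $0<\delta_{\min}\le\delta_{\max}$ and $1\le r_{\min}\le N$. Write

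$$\kappa=\frac{\mu_{2,\max}}{\mu_{2,\min}},\quad\gamma_{\min}=\delta_{\min}^{2H},\quad\gamma_{\max}=\delta_{\max}^{2H},\quad\rho_{\min}=\frac{\gamma_{\min}}\kappa-1,\quad\rho_{\max}=\kappa\gamma_{\max}-1.$$

The hypotheses are recorded in two events:

– $A_l$: we have $\mu_{2,\min}\le m_k\le\mu_{2,\max}$ for $0\le k\le l$, and $\delta_{\min}\le\delta\zeta^{k,h}\le\delta_{\max}$ for $1\le k\le l$, $1\le h\le H$.

– $R_l$: both $r_{\rm eff}(\mathbf y^{l-1})$ and $r_{\rm eff}(\mathbf t^{l-1})$ are at least $r_{\min}$.

Under $A_l$, the gains $g_1,\dots,g_l$ lie in $[\gamma_{\min},\gamma_{\max}]$, and $w_l\equiv(l+1)m_l/S_l$ lies in $[1/\kappa,\kappa]$.

## 5 BATCH-NORMALIZED RESNETS

The source writes $\lesssim$ for an inequality that holds with high probability up to factors close to one. Its Theorem 4 assumes large width and, in this sense and throughout the network, the bounds in $A_l$ and $R_l$. It also assumes rank bounds on the branches, which we will not need. For $\tau_{\min}<\rho_{\min}/2$ and $\tau_{\max}>\rho_{\max}/2$, it asserts

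$$\Big(1+\frac{\rho_{\min}}{l+1}\Big)^{1/2}\lesssim\delta\zeta^l\lesssim\Big(1+\frac{\rho_{\max}}{l+1}\Big)^{1/2}\qquad(l\ll Nr_{\min}),\tag{3}$$

$$\tfrac12\rho_{\min}\log l\lesssim\log\zeta^l\lesssim\tfrac12\rho_{\max}\log l,\qquad l^{\tau_{\min}}\lesssim\zeta^l\lesssim l^{\tau_{\max}}\qquad(l\gg1).\tag{4}$$

We prove a sharper, quantitative statement and deduce these bounds from it.

**Theorem 1. Normalized sensitivity of batch-normalized resnets.** (proof in Appendix A.2) *There is a constant $C$, depending only on $\kappa$ and $\gamma_{\max}$, such that the following holds for all $N\ge C$.*

*(i) Outside a single event of probability at most $7/N$, for every $l\ge1$ such that $A_l$ holds,*

$$\Big(\gamma_{\min}-1-\frac C{\sqrt N}\Big)\log l-C\;\le\;2\log\zeta^l\;\le\;\Big(\gamma_{\max}-1+\frac C{\sqrt N}\Big)\log l+C.\tag{5}$$

*(ii) Let $l\ge1$ satisfy $\eta\equiv\big(l/(Nr_{\min})\big)^{1/3}\le1/C$. Outside an event of probability at most $7/N+8\eta$, the event $A_l\cap R_l$ implies*

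$$\Big|(l+1)\big((\delta\zeta^l)^2-1\big)-(g_l-1)w_l\Big|\le C\Big(\eta+\frac{\log N}{\sqrt N}\Big).\tag{6}$$

**Corollary 2. The bounds of the source.** (proof in Appendix B.1) *Fix $\varepsilon>0$, $\tau_{\min}<\rho_{\min}/2$ and $\tau_{\max}>\rho_{\max}/2$. There is a constant $D$, depending only on these numbers and on $\kappa,\gamma_{\min},\gamma_{\max}$, such that the following holds for all $N\ge D$.*

*(i) Suppose that $\gamma_{\min}\ge\kappa/(\kappa+1)$ or $\kappa=1$. For each $1\le l\le Nr_{\min}/D$, with probability at least $\mathbb P[A_l\cap R_l]-\varepsilon$,*

$$1+\frac{\rho_{\min}-\varepsilon}{l+1}\le(\delta\zeta^l)^2\le1+\frac{\rho_{\max}+\varepsilon}{l+1}.\tag{7}$$

*(ii) For each $l\ge D$, with probability at least $\mathbb P[A_l]-\varepsilon$,*

$$\tfrac12(\rho_{\min}-\varepsilon)\log l\le\log\zeta^l\le\tfrac12(\rho_{\max}+\varepsilon)\log l,\qquad l^{\tau_{\min}}\le\zeta^l\le l^{\tau_{\max}}.\tag{8}$$

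*If $\kappa>1$, then $\varepsilon$ can be removed from Eq. (8).*

**Discussion.** The source sums its hypotheses over all units up to $l$, so we read them as holding jointly. They then say that $A_l$ and $R_l$ have high probability once the constants are relaxed by factors close to one. This relaxation changes $\rho_{\min}$ and $\rho_{\max}$ only slightly, so Corollary 2 gives Eq. (3) and Eq. (4).[^1] The error in Eq. (7) is small even relative to $1/(l+1)$, which is more than Eq. (3) literally asks. Eq. (8) places no upper limit on the depth.

The condition in Corollary 2 (i) holds whenever $\delta_{\min}\ge1$. It is absent from the statement in the source, but the derivation there needs a stronger one. That derivation lower-bounds a fraction with numerator $\rho_{\min}\mu_{2,\max}$ by enlarging its denominator, which for $\kappa>1$ requires $\gamma_{\min}\ge\kappa$. Without any condition, the lower bound in Eq. (3) is false (Appendix B.2). Eq. (6) is a replacement valid in all cases, and the power law itself needs no condition.

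Finally, the limiting exponents $(\gamma_{\min}-1)/2$ and $(\gamma_{\max}-1)/2$ in Eq. (5) do not involve $\kappa$. They improve strictly on $\rho_{\min}/2$ and $\rho_{\max}/2$ whenever $\kappa>1$. The proof shows that the exponent is, up to small errors, a weighted average of the numbers $(g_k-1)/2$. This agrees with the empirical fit reported in the source.

[^1]: The additive $\varepsilon$ in Eq. (8) is either removable or a small relative error, except when $\kappa=1$ and the corresponding $\rho$ is zero. In that case hypotheses stated with $\lesssim$ determine $\rho$ only up to an additive error, and we read the logarithmic bound in Eq. (4) accordingly.

## 6 CONCLUSION

The power law for batch-normalized resnets follows from three facts:

– Rotational symmetry makes the cross terms negligible, at all depths at once.

– The Pythagorean product of the signal telescopes, so that $\sum_{k\le l}q_k$ is close to $\log l$.

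– The product for the sensitivity is the same, with each $q_k$ multiplied by the gain $g_k$.

The argument never looks inside a branch. It applies to any activation function and any normalization, as long as each branch ends with an independent linear layer whose law is invariant under orthogonal transformations of its output channels.

## REFERENCES

Anonymous. Statistical characterization of deep neural networks and their sensitivity. Manuscript under double-blind review, n.d.

David Balduzzi, Marcus Frean, Lennox Leary, J. P. Lewis, Kurt Wan-Duo Ma, and Brian McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? In *International Conference on Machine Learning*, 2017.

Soham De and Samuel L. Smith. Batch normalization biases residual blocks towards the identity function in deep networks. In *Advances in Neural Information Processing Systems*, 2020.

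Kaiming He, Xiangyu Zhang, Shaoqing Ren, and Jian Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. In *International Conference on Computer Vision*, 2015.

Antoine Labatie. Characterizing well-behaved vs. pathological deep neural networks. In *International Conference on Machine Learning*, PMLR 97, pp. 3611–3621, 2019.

John Lamperti. Criteria for the recurrence or transience of stochastic process. I. *Journal of Mathematical Analysis and Applications*, 1:314–330, 1960.

Pierre Marion, Adeline Fermanian, Gérard Biau, and Jean-Philippe Vert. Scaling ResNets in the large-depth regime. *Journal of Machine Learning Research*, 26, 2025.

George Philipp, Dawn Song, and Jaime G. Carbonell. The exploding gradient problem demystified – definition, prevalence, impact, origin, tradeoffs, and solutions. arXiv:1712.05577, 2017.

Masato Taki. Deep residual networks and weight initialization. arXiv:1709.02956, 2017.

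Greg Yang and Samuel S. Schoenholz. Mean field residual networks: On the edge of chaos. In *Advances in Neural Information Processing Systems*, 2017.

Huishuai Zhang, Da Yu, Mingyang Yi, Wei Chen, and Tie-Yan Liu. Stabilize deep ResNet with a sharp scaling factor $\tau$. arXiv:1903.07120, 2019.

## A NORMALIZED SENSITIVITY OF BATCH-NORMALIZED RESNETS

### A.1 LEMMA ON A ROTATED BRANCH

For a data-dependent vector $X\in\mathbb R^N$, let $|X|$ be its Euclidean length and $\|X\|^2=\mathbb E_{\rm data}|X|^2$.

**Lemma 3.** *Let $X,U$ be centered, square-integrable, data-dependent vectors with $\|X\|>0$. Let $Q$ be a uniformly distributed orthogonal $N\times N$ matrix, independent of the data. Set $q=\|U\|^2/\|X\|^2$ and define $\xi$ by $\|X+QU\|^2=\|X\|^2(1+q)(1+\xi)$. Then:*

*(i) $\mathbb E_Q[(1+\xi)^{\pm p}]\le1+q$ for every integer $p\ge1$ with $8p^2\le N$.*

*(ii) $\mathbb E_Q[\xi^2]\le4q/(Nr_{\rm eff}(X))$.*

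**Proof of (i).** Expanding the square gives

$$\xi=\frac{2\,\mathbb E_{\rm data}[X^TQU]}{\|X\|^2+\|U\|^2}\in[-1,1].$$

The law of $\xi$ is symmetric because $-Q$ has the law of $Q$. Since $(1+\xi)^p\le(1-\xi)^{-p}$, it suffices to treat the exponent $-p$.

Let $u$ be one coordinate of a uniform unit vector of $\mathbb R^N$. For fixed data, $X^TQU$ has the law of $|X||U|u$. Minkowski's inequality in $L^{2j}$, followed by $\mathbb E_{\rm data}[|X||U|]\le\|X\|\|U\|$, gives for all $j\ge1$

$$\mathbb E_Q[\xi^{2j}]\le\Big(\frac{4q}{(1+q)^2}\Big)^j\,\mathbb E[u^{2j}]\le4q\,\mathbb E[u^{2j}],$$

where we used $4q/(1+q)^2\le\min(1,4q)$. The even part of $(1+x)^{-p}-1$ is a series in $x^2,x^4,\dots$ with nonnegative coefficients. As $\xi$ and $u$ are symmetric, it follows that

$$\mathbb E_Q[(1+\xi)^{-p}]-1\le4q\,\big(\mathbb E[(1+u)^{-p}]-1\big).$$

Finally, $(1+u)/2$ has the $\mathrm{Beta}(b,b)$ law with $b=(N-1)/2$. Using $N-1-2p\ge5p^2$ and $\sum_{j\le p}j\le p^2$,

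$$\mathbb E[(1+u)^{-p}]=\frac{B(b-p,b)}{2^pB(b,b)}=\prod_{j=1}^p\Big(1+\frac j{N-1-2j}\Big)\le e^{1/5}<\frac54.\qquad\square$$

**Proof of (ii).** This is a version of Lemma 13 of the source. The entries of $Q$ have variance $1/N$, and they are uncorrelated, as one sees by flipping the sign of a row or a column. Let $\lambda=\|X\|^2/r_{\rm eff}(X)$ be the top eigenvalue of $\boldsymbol C[X]$. For every unit vector $v$, Cauchy–Schwarz gives $\mathbb E_{\rm data}[(v^TX)U_j]^2\le\lambda\,\mathbb E_{\rm data}[U_j^2]$. Hence

$$\mathbb E_Q\Big[\mathbb E_{\rm data}[X^TQU]^2\Big]=\frac1N\sum_j\big|\mathbb E_{\rm data}[XU_j]\big|^2\le\frac{\lambda\|U\|^2}N.$$

Multiplying by $4/\|X\|^4$ gives the claim. $\square$

### A.2 PROOF OF THEOREM 1

Constants in $O(\cdot)$ depend only on $\kappa$ and $\gamma_{\max}$, and $N$ is large in terms of these. Put $p=\lfloor\sqrt{N/8}\rfloor\ge2$ and $\epsilon_l=\log(Nl)/\sqrt N$.

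**Control of the fluctuations.** For each $k$, apply an independent uniform orthogonal matrix $Q_k$ to the output channels of $\boldsymbol\omega^{k,H}$. The joint law of the weights is unchanged, so we may work with this network. The matrix $Q_k$ rotates both outputs of branch $k$, and it has no effect on $\mathbf y^{k-1}$, $\mathbf t^{k-1}$, $q_k$, $q_k'$ or any earlier quantity. Conditionally on all the other randomness, Lemma 3 thus applies to $\xi_k$ and to $\xi_k'$. Part (i) gives

$$\mathbb E_{Q_k}\left[\frac{M_k^{\pm p}}{P_k}\right]\le\frac{M_{k-1}^{\pm p}(1+q_k)}{P_k}=\frac{M_{k-1}^{\pm p}}{P_{k-1}}.$$

By induction $\mathbb E[M_k^{\pm p}/P_k]\le1$, and the same holds with primes. By Markov's inequality, each of these four variables exceeds $Nk^2$ with probability at most $1/(Nk^2)$. Since $4\sum_kk^{-2}<7$, outside an event of probability at most $7/N$ we have

$$\forall k\ge1:\qquad|\log M_k|\le\frac{\log(Nk^2P_k)}p,\qquad|\log M_k'|\le\frac{\log(Nk^2P_k')}p.\tag{9}$$

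From here on, assume Eq. (9) and $A_l$.

**Telescoping.** By Eq. (2), $m_0(P_k-P_{k-1})=m_0P_{k-1}q_k=m_k/M_{k-1}$. Therefore

$$m_0P_l=m_0+\sum_{k=1}^l\frac{m_k}{M_{k-1}}.$$

Let $\Delta=\log(Nl^2P_l)/p$. Since $P_k$ is nondecreasing, Eq. (9) gives $|\log M_k|\le\Delta$ for $0\le k\le l$. The last display then gives $|\log(m_0P_l/S_l)|\le\Delta$. Under $A_l$ we have $l/\kappa\le S_l/m_0\le2\kappa l$, so

$$p\Delta=\log(Nl^2P_l)\le\log(2\kappa Nl^3)+\Delta.$$

Thus $\Delta=O(\epsilon_l)$, and with Eq. (2),

$$\log P_l=\log l+O(1+\epsilon_l),\qquad\mu_2(\mathbf y^l)=S_l\,e^{O(\epsilon_l)}.\tag{10}$$

Because $A_l$ implies $A_k$, Eq. (10) also holds at every depth $1\le k\le l$.

**Proof of (i).** For large $N$, the exponent $O(\epsilon_k)$ in Eq. (10) is at most $1+\frac13\log k$ in absolute value. Hence $\mu_2(\mathbf y^k)\ge\mu_{2,\min}(k+1)^{2/3}/e$ for $0\le k\le l$, the case $k=0$ being immediate. It follows that $q_k=O(k^{-2/3})$ and $\sum_{k\le l}q_k^2=O(1)$. Since $0\le x-\log(1+x)\le x^2/2$ for $x\ge0$,

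$$\sum_{k=1}^lq_k=\log P_l+O(1)=\log l+O(1+\epsilon_l),\qquad\log P_l'=\sum_{k=1}^lg_kq_k+O(1).\tag{11}$$

In particular $\log P_l$ and $\log P_l'$ are $O(\log(Nl))$, so $\log M_l$ and $\log M_l'$ are $O(\epsilon_l)$ by Eq. (9). Taking logarithms in Eq. (2),

$$2\log\zeta^l=\sum_{k=1}^l(g_k-1)q_k+O(1+\epsilon_l).$$

Eq. (5) follows from $\gamma_{\min}\le g_k\le\gamma_{\max}$, the first part of Eq. (11), and $\epsilon_l\le1+(\log l)/\sqrt N$. $\square$

**Proof of (ii).** Now $l\le Nr_{\min}\le N^2$, so $\epsilon_l\le3(\log N)/\sqrt N$. Eq. (10) gives $\mu_2(\mathbf y^{l-1})=S_{l-1}(1+O(\epsilon_l))$, with no error when $l=1$. Hence $q_l$ and $q_l'$ are $O(1/l)$, and

$$\frac{1+q_l'}{1+q_l}=1+\frac{(g_l-1)\,m_l}{\mu_2(\mathbf y^{l-1})+m_l}=1+\frac{(g_l-1)w_l+O(\epsilon_l)}{l+1}.\tag{12}$$

By Lemma 3 (ii) and Markov's inequality in $Q_l$, outside a further event of unconditional probability at most $8\eta$,

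$$\xi_l^2\le\frac{q_l}{\eta Nr_{\rm eff}(\mathbf y^{l-1})},\qquad(\xi_l')^2\le\frac{q_l'}{\eta Nr_{\rm eff}(\mathbf t^{l-1})}.$$

Under $R_l$ both bounds are $O(\eta^2/l^2)$, because $Nr_{\min}=l/\eta^3$. For $\eta\le1/C$ with $C$ large, this gives $(1+\xi_l')/(1+\xi_l)=1+O(\eta/l)$. By Eq. (1), $(\delta\zeta^l)^2$ is the product of this ratio and the ratio in Eq. (12), which proves Eq. (6). $\square$

## B RELATION TO THE ORIGINAL STATEMENT

### B.1 PROOF OF COROLLARY 2

**Proof of (i).** For large $D$, the error and the exceptional probability in Theorem 1 (ii) are both below $\varepsilon$. It remains to check that, for $g\in[\gamma_{\min},\gamma_{\max}]$ and $w\in[1/\kappa,\kappa]$,

$$g/\kappa-1\le(g-1)w\le\kappa g-1.$$

If $\kappa=1$, these are equalities. Otherwise, the three expressions are affine in $g$ with slopes $1/\kappa\le w\le\kappa$, so it suffices to take $g=\kappa/(\kappa+1)$. The claim then reads $-\kappa\le-w\le\kappa^2-\kappa-1$. It holds because $1/\kappa\le w\le\kappa$ and

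$$\kappa^2-\kappa-1+1/\kappa=(\kappa-1)^2(\kappa+1)/\kappa\ge0.\qquad\square$$

**Proof of (ii).** By Eq. (5), the ratio $2\log\zeta^l/\log l$ lies within $C/\sqrt N+C/\log l$ of the interval $[\gamma_{\min}-1,\gamma_{\max}-1]$. This interval is contained in $[\rho_{\min},\rho_{\max}]\subset(2\tau_{\min},2\tau_{\max})$, and in the open interval $(\rho_{\min},\rho_{\max})$ when $\kappa>1$. All claims follow by taking $D$ large. $\square$

### B.2 THE LOWER BOUND ON INCREMENTS NEEDS A CONDITION

Take a fully-connected network with one residual unit, $H=1$, and weight matrix $W$. Let the channels of $\mathbf y^0$ be independent, equal to $3/10$ with probability $1/10$ and to $-1/30$ otherwise. They are centered with variance $1/100$, so $BN$ multiplies them by $10$. After the ReLU, the channels of the signal are uncorrelated with variance $81/100$, and those of the sensitivity are uncorrelated with variance $10$.

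As $N\to\infty$, we have $\|W\|_F^2/N\to2$ in probability. Hence

$$m_1\to1.62,\qquad q_1\to162,\qquad q_1'\to20,\qquad g_1\to10/81.$$

All hypotheses of the source therefore hold with probability tending to one, with $\mu_{2,\min}=1/100$, $\mu_{2,\max}=2$, $\delta_{\min}=1/3$, $\delta_{\max}=1$ and $r_{\min}=1$. Also $l=1\ll Nr_{\min}$.

By Lemma 3 (ii), $\xi_1$ and $\xi_1'$ tend to zero in probability, so Eq. (1) gives $(\delta\zeta^1)^2\to21/163<0.13$. Yet Eq. (3) would require $(\delta\zeta^1)^2\gtrsim1+\rho_{\min}/2>1/2$. Appending further units or changing the constants does not remove the contradiction, since $\delta\zeta^1$ is unaffected and $\rho_{\min}>-1$ always holds.
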